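\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Dir}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}

\title{Sampling nodes of bounded-degree hypergraphs\\ without observing hyperedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order random walk samples a hypergraph by querying nodes and hyperedges. Many data sources reveal only the projected graph, that is, which pairs of nodes share a hyperedge. The hyperedges cannot in general be recovered from this graph, and standard walks on it can be slower by a factor polynomial in the number of nodes. In this study, we show that if every node belongs to at most $\Delta$ hyperedges, then losing the hyperedges costs only a constant factor in estimating node averages, whatever their sizes and overlaps. First, we construct a parameter-free random walk on the unweighted projected graph that makes at most two neighbor queries per step on average. Its Dirichlet form is equivalent to that of the higher-order random walk, and dominates that of every symmetric Markov chain on the graph, up to a factor that depends only on $\Delta$. Our bound on this factor is doubly exponential. Second, if queries also report how many hyperedges two nodes share, and these counts are at most $\omega$, another walk achieves the factor $\Delta^{O(\omega)}$. Third, every crawler of the projected graph loses a factor of order $\Delta$ on some hypergraphs of average degree at most three.
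\end{abstract}

{\flushleft{{\bf Keywords:} Hypergraphs, projected graph, random walk, sampling, query complexity, fastest mixing Markov chain}}

\section{Introduction}

Large networks are often accessible only through an interface that returns the neighbors of a given node. Random walks are a standard way to estimate node averages under this restriction \cite{gjoka2011}, and their cost is the number of queries. On a graph with average degree $d_{\rm avg}$ and mixing time $t_{\rm mix}$, a bounded average can be estimated to within $\varepsilon$ with $O(d_{\rm avg}t_{\rm mix}/\varepsilon^2)$ queries, which is optimal in the worst case \cite{chierichetti2018}. On a particular graph, edge weights can help considerably \cite{kurant2011}. The weights that give the fastest mixing, however, are defined by a semidefinite program involving the whole graph \cite{boyd2004,roch2005,olesker2022}.

Many networks arise from group interactions, such as coauthorships, and are naturally represented by hypergraphs \cite{battiston2020}. Several random walks have been defined on hypergraphs \cite{carletti2020,banerjee2021,traversa2024}. Nakajima, Kodakari, and Aida \cite{nakajima2025} compared three of them as samplers and found that the higher-order random walk (HO-RW) needs far fewer queries per step than the walk on the projected graph. HO-RW requires access to the hyperedges. This raises a basic question about the value of higher-order data. Does the efficiency of HO-RW come from information that the projected graph lacks, or can a better crawler of the projected graph do equally well?

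Previous results do not settle this question. HO-RW is a walk on a reweighted projected graph (see Ref.~\cite{chitra2019} for such equivalences), but the weights depend on the hidden hyperedge sizes. Hyperedges can be reconstructed under random models \cite{bresler2024} or with training data \cite{wang2024}. In general they are not identifiable, and even deciding whether a graph is the projection of a hypergraph of maximum degree four is NP-complete \cite{poljak1981}. The closest algorithmic work uses common neighbors to guide a walk \cite{li2019} or to sparsify a graph \cite{le2021}, or finds large matchings in sublinear time in graphs whose neighborhoods have small independence number \cite{assadi2019,milenkovic2020}. We are not aware of an earlier crawler that competes with HO-RW uniformly over hyperedge sizes.

In this study, we answer the question for node averages. We make three main contributions. First, we introduce the Venn random walk, which uses only the unweighted projected graph. For hypergraphs of maximum degree at most $\Delta$, it matches HO-RW and the fastest mixing symmetric chain up to a factor $2^{2^{O(\Delta)}}$. This factor does not depend on the number of nodes or on the sizes and overlaps of the hyperedges (Theorems~\ref{thm:main} and \ref{thm:est}). Second, we reduce the factor to $\Delta^{O(\omega)}$ when the numbers of shared hyperedges are visible and at most $\omega$ (Theorem~\ref{thm:weighted}). Third, we show that a loss of order $\Delta$ is unavoidable, even at bounded average degree (Theorem~\ref{thm:lower}). Thus, in the worst case and for this task, projection is costly because of nodes that belong to many groups. Large groups alone do not make it costly.

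\section{Methods}

\subsection{Hypergraph and projected graph}

Let $H=(V,E)$ be a finite connected hypergraph with $n$ nodes. Each hyperedge $e$ has size $s_e\ge2$, and repeated hyperedges are allowed. We denote by $\Gamma(v)$ the set of hyperedges containing $v$, and set $d_v=|\Gamma(v)|$ and $D=\sum_v d_v$. Throughout, $\Delta\ge2$ is an integer such that $d_v\le\Delta$ for every $v$.

For $u\ne v$, let $A_{uv}=|\Gamma(u)\cap\Gamma(v)|$. The \emph{projected graph} $G$ has an edge $uv$ whenever $A_{uv}\ge1$. For $K\subseteq E$, we write $N(K)=\bigcup_{e\in K}e$. The closed neighborhood of $v$ in $G$ is then $N[v]=N(\Gamma(v))$.

Given nonnegative weights $c_{uv}=c_{vu}$ on the edges of $G$, the Dirichlet form of $f:V\to\mathbb R$ is
\[
\Dir_c(f)=\sum_{uv}c_{uv}\,(f_u-f_v)^2,
\]
where each edge is counted once. We call $c$ \emph{admissible} if $\sum_v c_{uv}\le1$ for every $u$. Admissible weights are exactly the off-diagonal transition probabilities of symmetric Markov chains on $G$.

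\subsection{Sampling of nodes}

\subsubsection{Problem definition}

We estimate the average $\mu=\sum_v f_v/n$ of a node feature $f$. A crawler starts from a seed node and may query the seed or any node listed in an earlier answer. A \emph{neighbor query} to $v$ returns $f_v$ and $N[v]$, as in Ref.~\cite{chierichetti2018}. A \emph{weighted query} also returns $A_{uv}$ for every neighbor $u$. Neither query returns hyperedges. We count queries and do not restrict computation.

\subsubsection{Existing random walks}

HO-RW chooses a uniformly random hyperedge containing the current node and moves to a uniformly random other node in it. Each step queries one node and one hyperedge of $H$. Its transition probabilities are $h_{uv}/d_u$, where $h_{uv}=\sum_{e\ni u,v}1/(s_e-1)$. Writing $\bar f_e$ for the mean of $f$ on $e$, we have
\begin{equation}
\Dir_h(f)=\sum_{e\in E}\frac{s_e}{s_e-1}\sum_{v\in e}(f_v-\bar f_e)^2 .
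\label{eq:ho}
\end{equation}
Its spectral gap $\gamma$ is the largest number such that $\Dir_h(f)\ge\gamma\min_z\sum_v d_v(f_v-z)^2$ for all $f$. Its estimator of $\mu$ is the average of the sampled features with weights $1/d_v$ \cite{nakajima2025}.

The usual walks on $G$ can be much slower, even for $\Delta=2$. Take hyperedges $a$ and $b$ with $|a\setminus b|=|b\setminus a|=s$ and $|a\cap b|=\lfloor\sqrt s\rfloor$. Join $a\setminus b$ to $b\setminus a$ by a perfect matching of hyperedges of size two. Equation~\eqref{eq:ho} gives $s(\bar f_a-\bar f_b)^2\le3\Dir_h(f)$, and hence $\gamma=\Omega(1)$. In contrast, the simple random walk, the Metropolis--Hastings walk, and the projected random walk with weights $A_{uv}$ leave $a\setminus b$ with probability $O(1/\sqrt s)$ per step. So does the walk whose edge weights are inversely proportional to the number of common neighbors, because the matching edges are hidden behind $a\cap b$. All four walks have relaxation time $\Omega(\sqrt n)$.

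\subsubsection{Venn random walk}

Suppose that nodes $x_0,\dots,x_j$ have been queried. The Venn diagram of $N[x_0],\dots,N[x_j]$ partitions their union into nonempty \emph{cells}: two nodes are in the same cell if they belong to exactly the same sets $N[x_i]$. An \emph{exploration} from a node $u$ uses no information from earlier explorations and proceeds as follows.
\begin{enumerate}
\item Query $u$. Draw an integer $j\ge0$ with probability $2^{-j-1}$.
\item Make $j$ \emph{probes}. In each probe, choose a current cell uniformly at random, query a uniformly random node in it, and update the cells.
\item Output the distribution $q_u$ on $N[u]$ given by choosing a uniformly random cell contained in $N[u]$ and then a uniformly random node in it.
\end{enumerate}
A step of the \emph{Venn random walk} (V-RW) from $u$ is as follows.
\begin{enumerate}
\item With probability $1/2$, stay at $u$ and end the step.
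\item Explore from $u$ and draw $v$ from $q_u$. If $v=u$, end the step.
\item Explore independently from $v$. Move to $v$ with probability $\min\{1,q_v(u)/q_u(v)\}$.
\end{enumerate}
This is a Metropolis--Hastings chain with random proposal distributions (cf.~Ref.~\cite{besag1995}). For each edge $uv$, its transition probability is
\begin{equation}
P_{uv}=\tfrac12\,\mathbb E\min\{q_u(v),q_v(u)\}.
\label{eq:P}
\end{equation}
Hence $P$ is symmetric, and its stationary distribution is uniform on every connected graph. An exploration makes two queries on average, so a step makes at most two on average. The walk does not need to know $\Delta$.

\subsubsection{Sunflower random walk}

Suppose now that weighted queries are available, and that we know $\Delta$ and an integer $\omega\le\Delta$ such that $A_{uv}\le\omega$ for all $u\ne v$. Set
\[
p=\Delta^2+\Delta+2,\qquad L=\bigl((\Delta+1)p\bigr)^{\omega+1}.
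\]
A \emph{scan} at $u$ gives the neighbors of $u$ independent uniform ranks in $(0,1)$ and examines them in increasing order of rank. A neighbor $x$ is skipped if $x$ and some $p-1$ previously selected nodes have all their pairwise counts $A$ equal. Otherwise, $x$ is \emph{selected} and queried. The test does not require a query to $x$. Lemma~\ref{lem:sun} shows that at most $L$ nodes are selected.

A step of the \emph{sunflower random walk} (S-RW) from $u$ is as follows.
\begin{enumerate}
\item With probability $1/2$, stay at $u$ and end the step.
\item Scan at $u$ and choose $i\in\{1,\dots,L\}$ uniformly. If there is no $i$th selected node, end the step. Otherwise, let $v$ be that node and $t$ its rank.
\item Scan at $v$, giving $u$ the rank $t$ and the other neighbors fresh ranks. Move to $v$ if $u$ is selected.
\end{enumerate}

\section{Results}

\subsection{Comparison with the higher-order random walk}

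An exploration need not identify any hyperedge, so we analyze it through a substitute for the hyperedges. A \emph{clique system of multiplicity $F$} is a finite list of pairs $(Y_\ell,Z_\ell)$ such that $Z_\ell$ is a clique of $G$, $Y_\ell$ is a nonempty subset of $Z_\ell$, and each node belongs to $Y_\ell$ for at most $F$ indices $\ell$. We call $Y_\ell$ the \emph{core} of $Z_\ell$. A node may belong to arbitrarily many of the cliques $Z_\ell$. Weights $c$ \emph{fit} the system if for every edge $uv$ there is an index $\ell$ with
\[
u,v\in Z_\ell\quad\text{and}\quad c_{uv}\ge1/|Y_\ell|.
\]
We prove the following two lemmas in Appendices~\ref{app:a} and \ref{app:b}.

\begin{lemma}\label{lem:fit}
There are numbers $F,\Lambda\le2^{2^{O(\Delta)}}$, depending only on $\Delta$, such that the weights $\Lambda P$ fit a clique system of multiplicity $F$.
\end{lemma}

\begin{lemma}\label{lem:compare}
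If $c$ fits a clique system of multiplicity $F$, then $\Dir_Q(f)\le2^{17}\Delta^2F\,\Dir_c(f)$ for all admissible weights $Q$ and all $f:V\to\mathbb R$.
\end{lemma}

They yield our main theorem.

\begin{theorem}\label{thm:main}
For every $\Delta$ there is a constant $C_\Delta\le2^{2^{O(\Delta)}}$ with the following property. For every connected hypergraph of maximum degree at most $\Delta$, all admissible weights $Q$ on its projected graph, and every $f:V\to\mathbb R$, V-RW satisfies
\begin{equation}
\Dir_Q(f)\le C_\Delta\,\Dir_P(f)
\label{eq:fastest}
\end{equation}
and
\begin{equation}
C_\Delta^{-1}\,\Dir_h(f)\le\Dir_P(f)\le2\,\Dir_h(f).
\label{eq:equiv}
\end{equation}
\end{theorem}

\begin{proof}
Set $C_\Delta=2^{17}\Delta^3F\Lambda$. Lemmas~\ref{lem:fit} and \ref{lem:compare} give $\Dir_Q\le(C_\Delta/\Delta)\Dir_P$, which implies Eq.~\eqref{eq:fastest}. Because $\sum_v h_{uv}=d_u$, the weights $h/\Delta$ are admissible. This gives the first inequality in Eq.~\eqref{eq:equiv}. For the second, assign each edge $uv$ to a hyperedge $e$ containing it, and use
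$(f_u-f_v)^2\le2(f_u-\bar f_e)^2+2(f_v-\bar f_e)^2$.
Since $P$ is admissible, we obtain $\Dir_P(f)\le2\sum_e\sum_{v\in e}(f_v-\bar f_e)^2\le2\Dir_h(f)$.
\end{proof}

By Eq.~\eqref{eq:fastest}, the spectral gap of V-RW is within a factor $C_\Delta$ of the largest gap of any symmetric chain on $G$, including chains designed with full knowledge of $H$. Moreover, V-RW depends only on $G$. Equation~\eqref{eq:fastest} therefore holds with the smallest $\Delta$ among all hypergraphs that project to $G$. Repeated hyperedges, and hyperedges contained in others, do not count toward that value.

\subsection{Estimation of node properties}

Let $X_0,X_1,\dots$ be V-RW. After a burn-in of $r_0$ steps, we estimate $\mu$ by
\[
\hat\mu=\frac1r\sum_{k=1}^{r}f_{X_{r_0+k}}.
\]
We denote by $\sigma^2_{\rm V}(f)$ and $\sigma^2_{\rm HO}(f)$ the variances in the central limit theorems for this estimator and for the HO-RW estimator. We write $\Var(f)=\sum_v(f_v-\mu)^2/n$.

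\begin{theorem}\label{thm:est}
Let $H$ be connected with maximum degree at most $\Delta$, and let $\gamma$ be the spectral gap of HO-RW.
\begin{enumerate}
\item[(a)] For every feature $f$, we have $\sigma^2_{\rm V}(f)\le C_\Delta\bigl(\sigma^2_{\rm HO}(f)+\Var(f)\bigr)$.
\item[(b)] Let $f$ take values in $[0,1]$, let $\varepsilon,\delta\in(0,1)$, and suppose that
\[
r_0\ge\frac{C_\Delta\ln n}{\gamma},\qquad r\ge\frac{C_\Delta\ln(4/\delta)}{\gamma\varepsilon^2}.
\]
Then, from every seed, $|\hat\mu-\mu|\le\varepsilon$ with probability at least $1-\delta$. The expected number of neighbor queries is at most $2(r_0+r)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $S_c=\sup_\phi\{2\sum_v(f_v-\mu)\phi_v-\Dir_c(\phi)\}$. A finite irreducible reversible chain with kernel $U$ and stationary distribution $\pi$ has asymptotic variance $2\langle g,(I-U)^{-1}g\rangle_\pi-\|g\|_\pi^2$ for a centered function $g$ \cite{aldous2002}. We apply this to $g_v=f_v-\mu$ for V-RW, and to the linearization $g_v=D(f_v-\mu)/(nd_v)$ of the HO-RW estimator. This gives
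\[
\sigma^2_{\rm V}=\frac{2S_P}{n}-\Var(f),\qquad
\sigma^2_{\rm HO}=\frac Dn\left(\frac{2S_h}{n}-\frac1n\sum_v\frac{(f_v-\mu)^2}{d_v}\right).
\]
Equation~\eqref{eq:equiv} implies $S_P\le C_\Delta S_h$. The claim follows because $D\ge n$ and $d_v\ge1$.

(b) The eigenvalues of $P$ are nonnegative because the walk is lazy. By Eq.~\eqref{eq:equiv} and $d_v\ge1$, its second eigenvalue $\lambda$ satisfies $1-\lambda\ge\gamma/C_\Delta$. For a stationary reversible chain with second eigenvalue $\lambda\ge0$, the average of $r$ values in $[0,1]$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\frac{1-\lambda}{1+\lambda}r\varepsilon^2)$ \cite{leon2004}. Here this is at most $\delta/2$. After the burn-in, each node has probability at most $1/n+\lambda^{r_0}\le2/n$, which at most doubles the bound.
\end{proof}

\subsection{Sampling with weighted queries}

The next lemma is proved in Appendix~\ref{app:c}.

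\begin{lemma}\label{lem:sun}
A scan selects at most $L$ nodes. The transition matrix $P'$ of S-RW is symmetric, and $P'_{uv}\ge1/(4\omega Ls)$ for every edge $uv$, where $s$ is the size of the largest hyperedge containing $u$ and $v$.
\end{lemma}

\begin{theorem}\label{thm:weighted}
Let $H$ be connected with maximum degree at most $\Delta$, and suppose that any two nodes share at most $\omega\le\Delta$ hyperedges. Then S-RW makes $\Delta^{O(\omega)}$ weighted queries per step. It satisfies Theorem~\ref{thm:main} and the variance and error bounds of Theorem~\ref{thm:est}, with $C_\Delta$ replaced by $2^{19}\Delta^4\omega L=\Delta^{O(\omega)}$.
\end{theorem}

\begin{proof}
A step makes at most $2L+2$ queries. The pairs $(e,e)$ for $e\in E$ form a clique system of multiplicity $\Delta$, and $4\omega LP'$ fits it by Lemma~\ref{lem:sun}. The proofs of Theorems~\ref{thm:main} and \ref{thm:est} now apply with $F=\Delta$ and $\Lambda=4\omega L$.
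\end{proof}

If any two nodes share at most one hyperedge, weighted queries are the same as neighbor queries. For such hypergraphs, the loss is therefore polynomial in $\Delta$ with neighbor queries alone.

\subsection{Necessity of the degree bound}

The maximum degree cannot be replaced by the average degree (see Appendix~\ref{app:d} for the proof).

\begin{theorem}\label{thm:lower}
Let $\Delta\ge6$ be even, let $\tau\ge1$ be an integer, and let $0<\varepsilon\le1/600$. There is a family of connected hypergraphs with binary features, $n=\Theta(\Delta\tau/\varepsilon^2)$ nodes, maximum degree $\Delta$, average degree at most $3$, counts $A_{uv}\le2$, and $\gamma\ge1/(17\tau)$, for which the following holds when the seed is drawn from the stationary distribution of HO-RW.
\begin{enumerate}
\item[(a)] HO-RW estimates $\mu$ to within $\varepsilon$, with probability at least $2/3$, using $O(\tau/\varepsilon^2)$ queries to $H$.
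\item[(b)] Every crawler that achieves this on all members of the family with weighted queries needs a budget of at least $n/50$ queries.
\end{enumerate}
\end{theorem}

For fixed $\tau$ and $\varepsilon$, this separates $O(1)$ queries to the hypergraph from $\Omega(n)$ queries to its projection.

\section{Conclusions}

We studied whether a crawler needs to observe hyperedges in order to estimate node averages as efficiently as HO-RW. For bounded node degree it does not, up to a constant factor: one random walk on the unweighted projected graph competes with HO-RW and with every symmetric chain on that graph. Without a degree bound, access to hyperedges can reduce the number of queries from linear to constant.

The results have limitations. The constant $C_\Delta$ gives no useful numerical guarantee for empirical hypergraphs with heavy-tailed degrees. Its optimal growth remains open, since our lower bound on the loss is linear and our general upper bound is doubly exponential. We compared with the reversible HO-RW, and did not treat its non-backtracking variant \cite{nakajima2025}. Finally, no analogous theorem holds for hyperedge averages, because one hyperedge of size three and three hyperedges of size two can have the same weighted projection.

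\appendix

\section{Proof of Lemma \ref{lem:fit}}\label{app:a}

For each ordered edge $(u,v)$, we describe a short deterministic search that uses full knowledge of $H$ and isolates a set containing $v$. We show that the outcomes of all these searches form a clique system of bounded multiplicity. We then show that an exploration from $u$ reproduces the search with probability bounded below. Set
\[
\theta=\frac1{2\Delta^3},\qquad \beta=\binom{2\Delta}{\Delta},\qquad T=4\Delta^2(\beta+1)^2,\qquad m=(\Delta+1)T .
\]
We use the skew two-families theorem \cite{frankl1982,kalai1984}: if $S_1,\dots,S_t$ and $S'_1,\dots,S'_t$ are sets of size at most $\Delta$, with $S_i\cap S'_i=\emptyset$ for all $i$ and $S_i\cap S'_j\ne\emptyset$ for all $i<j$, then $t\le\beta$.

\subsection{Kernels}

The following construction is standard in proofs of the sunflower lemma \cite{erdos1960,alweiss2021}. For nonempty $X\subseteq V$ and $K\subseteq E$, let $X_K=\{x\in X:K\subseteq\Gamma(x)\}$. Fix an inclusion-maximal set $K$ with $|X_K|\ge\theta^{|K|}|X|$, and denote it by $\ker X$. Then $|K|\le\Delta$, and each hyperedge outside $K$ contains less than a fraction $\theta$ of $X_K$. The kernel has the following properties.

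\begin{enumerate}
\item[(K1)] $|X_K|\ge\theta^\Delta|X|$.
\item[(K2)] If $X\subseteq N(S)$ and $|S|\le\Delta$, then $K\cap S\ne\emptyset$.
\item[(K3)] If $X\cap N(S)=\emptyset$, then $K\cap S=\emptyset$.
\item[(K4)] If $x_0,\dots,x_\Delta$ are independent and uniform in $X$, then $\bigcap_iN[x_i]=N(K)$ with probability at least $p_0=\theta^{\Delta(\Delta+1)}/2$.
\end{enumerate}

Properties (K1) and (K3) are immediate. For (K2), some hyperedge in $S$ contains at least a fraction $1/\Delta>\theta$ of $X_K$, so it lies in $K$. For (K4), condition on all $x_i$ lying in $X_K$, an event of probability at least $2p_0$. Two given sets $\Gamma(x_i)\setminus K$ then intersect with probability at most $\Delta\theta$. Hence these $\Delta+1$ sets are pairwise disjoint with probability at least $1/2$. In that case no $\Gamma(y)$ meets all of them, so $y\in\bigcap_iN[x_i]$ if and only if $\Gamma(y)$ meets $K$.

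Different searches will delete different hyperedges from the same node set. We need to know that only boundedly many kernels can result. For $Y\subseteq V$, let $\mathcal K(Y)$ be the family of all $K\subseteq E$ for which there is a set $C$ of at most $m$ hyperedges such that $Y'=Y\setminus N(C)$ is nonempty and $|Y'_K|\ge\theta^\Delta|Y'|$. We claim that
\begin{equation}
|\mathcal K(Y)|\le\kappa:=4(2m/\theta)^\Delta .
\label{eq:count}
\end{equation}
Color each hyperedge red independently with probability $1/m$. Say that a node of $Y$ survives if all its hyperedges are red, and pick a uniformly random survivor $x$ if there is one. Let $K\in\mathcal K(Y)$, with $C$ and $Y'$ as above. With probability at least $1/4$, no hyperedge of $C$ is red. Given this, all survivors lie in $Y'$, and each node of $Y'$ survives with probability at least $m^{-\Delta}$. Each node of $Y'$ is therefore picked with conditional probability at least $m^{-\Delta}/|Y'|$. Thus, with probability at least $(\theta/m)^\Delta/4$, a node $x$ is picked and $K\subseteq\Gamma(x)$. Since $\Gamma(x)$ has at most $2^\Delta$ subsets, summing over $K$ proves Eq.~\eqref{eq:count}.

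\subsection{The search}

Fix an ordered edge $(u,v)$. We maintain a set $C$ of hyperedges, initially empty, and the set $R=N[u]\setminus N(C)$, which will always contain $v$. For each pair $(a,b)\in\Gamma(u)\times\Gamma(v)$, we also keep a list $\mathcal L(a,b)$ of kernels, initially empty. We allow $a=b$. A round of the search is as follows.

\begin{enumerate}
\item Let $K=\ker R$. If $K\cap\Gamma(v)=\emptyset$, add the hyperedges of $K$ to $C$ and end the round.
\item Otherwise, choose $b\in K\cap\Gamma(v)$ and, by (K2), $a\in K\cap\Gamma(u)$. Append $K$ to $\mathcal L(a,b)$, and set $X_1=\bigcap_{K'\in\mathcal L(a,b)}N(K')$.
\item For $t=1,2,\dots$, let $B_t=\ker X_t$ and $J_t=N(B_1)\cap\dots\cap N(B_t)$.
\begin{enumerate}
\item If $v\notin N(B_t)$, add the hyperedges of $B_t$ to $C$ and end the round.
\item Otherwise, if $J_t\subseteq N[u]$, stop the search with outcome $(a,b,J_t)$.
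\item Otherwise, let $W_t=\ker(J_t\setminus N[u])$ and $X_{t+1}=X_t\setminus N(W_t)$.
\end{enumerate}
\end{enumerate}

Action 3 shrinks a set containing $u$ by means of non-neighbors of $u$, in the spirit of the Kleitman--Winston algorithm \cite{kleitman1982}. Indeed, $u\in a\subseteq X_1$, and $W_t\cap\Gamma(u)=\emptyset$ by (K3), so $u\in X_t$ for all $t$. Hence all the kernels are defined.

We now bound the length of the search. Within a round, $B_{t+1}\cap W_t=\emptyset$ by (K3). For $i<t$, we have $B_{i+1}\cap W_t\ne\emptyset$ by (K2), because $J_t\subseteq N(B_{i+1})$. By the two-families theorem, action 3(c) occurs at most $\beta$ times. A round therefore computes at most $2\beta+2$ kernels.

A round that ends in action 1 adds a new element of $\Gamma(u)$ to $C$, by (K2) and (K3). There are at most $\Delta$ such rounds. Next, fix $(a,b)$ and let $K_1,K_2,\dots$ be the entries of $\mathcal L(a,b)$. Let $B^{(j)}$ be the kernel added to $C$ in the round that appended $K_j$, if the search did not stop there. Then $K_{j+1}\cap B^{(j)}=\emptyset$ by (K3). For $i<j$, we have $K_{i+1}\cap B^{(j)}\ne\emptyset$ by (K2), because $B^{(j)}$ is the kernel of a subset of $N(K_{i+1})$. A second application of the two-families theorem shows that the list has at most $\beta+1$ entries.

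Consequently, the search stops after at most $\Delta+\Delta^2(\beta+1)$ rounds and computes at most $T$ kernels. These kernels contain at most $m$ hyperedges in total. Let $(a,b,J)$ be the outcome. In the final round we have $R_K\subseteq a\cap b$. The stopping rule and (K1) thus give
\begin{equation}
u\in a,\qquad v\in b\cap J\cap R,\qquad J\subseteq N[u],\qquad |R|\le\theta^{-\Delta}|a\cap b|.
\label{eq:outcome}
\end{equation}

\subsection{The clique system}

For each distinct triple $\ell=(a,b,J)$ that is the outcome for some ordered edge, define
\[
Y_\ell=a\cap b,\qquad Z_\ell=(a\cap b)\cup(b\cap J)\cup\{x\in a:J\subseteq N[x]\}.
\]
The first two sets in this union lie in $b$, and the first and third lie in $a$. Every node of the third set is equal or adjacent to every node of the second. Hence $Z_\ell$ is a clique. By Eq.~\eqref{eq:outcome}, its core is nonempty, and $Z_\ell$ contains both ends of every ordered edge with outcome $\ell$.

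To bound the multiplicity, fix $(a,b)$. Whenever any search appends $K$ to $\mathcal L(a,b)$, we have
\[
R_K\subseteq(a\cap b)\setminus N(C)\subseteq R,
\]
so $K\in\mathcal K(a\cap b)$ by (K1). By Eq.~\eqref{eq:count}, the set $X_1$ takes at most $\kappa^{\beta+1}$ values over all searches and all rounds that use $(a,b)$. Each $X_t$ is obtained from $X_1$ by deleting the nodes of at most $m$ hyperedges, so $B_t\in\mathcal K(X_1)$. Given $X_1$, there are therefore at most $\kappa^{\beta+1}$ possibilities for $J$. A node lies in $a\cap b$ for at most $\Delta^2$ ordered pairs $(a,b)$. The multiplicity is thus at most
\[
F=\Delta^2\kappa^{2\beta+2}.
\]

\subsection{The exploration}

Consider an exploration from $u$, and condition on it making exactly $m$ probes. Call a node set \emph{visible} if it is a union of current cells. The set $N[u]$ is visible, visible sets stay visible, and they are closed under union, intersection, and difference. There are at most $2^{m+1}$ cells. Hence, if $X$ is visible, the next probe equals any given $x\in X$ with conditional probability at least $2^{-m-1}/|X|$. By (K4), the next $\Delta+1$ probes make $N(\ker X)$ visible with conditional probability at least $p_02^{-(m+1)(\Delta+1)}$.

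Every node set used by the search is built from $N[u]$ and the sets $N(K)$ of earlier kernels $K$, using unions, intersections, and differences. We apply the preceding bound to the at most $T$ kernels in order, and then remove the conditioning. The final set $R$ is visible with probability at least $p_1=p_0^T2^{-(m+1)^2}$. In that case the cell of $v$ is contained in $R$, and Eq.~\eqref{eq:outcome} gives
\[
q_u(v)\ge\frac{2^{-m-1}\theta^\Delta}{|Y_{\ell(u,v)}|},
\]
where $\ell(u,v)$ is the outcome for $(u,v)$. The same holds, independently, with $u$ and $v$ exchanged. By Eq.~\eqref{eq:P},
\[
\Lambda P_{uv}\ge\frac1{\max\{|Y_{\ell(u,v)}|,|Y_{\ell(v,u)}|\}},\qquad\text{where }\Lambda=\frac{2^{m+2}}{p_1^2\theta^\Delta}.
\]
Both cliques contain $u$ and $v$, so $\Lambda P$ fits the system. Finally, $\beta$, $T$, and $m$ are $2^{O(\Delta)}$, and hence $F,\Lambda\le2^{2^{O(\Delta)}}$. \qed

\section{Proof of Lemma \ref{lem:compare}}\label{app:b}

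We construct intervals $I_v\ni f_v$ such that adjacent nodes have intersecting intervals, and we bound their lengths in terms of $\Dir_c(f)$. Such certificates are related to the dual of the fastest mixing problem \cite{roch2005,olesker2022}. Set $y_v=\sum_uc_{uv}(f_u-f_v)^2$, so that $\sum_vy_v=2\Dir_c(f)$.

Order the system so that $|Y_1|\ge|Y_2|\ge\cdots$, and start with $I_v=\{f_v\}$. At stage $\ell$, choose $z_\ell\in\mathbb R$ to minimize $\sum_{v\in Z_\ell}\operatorname{dist}(z_\ell,I_v)$. Then replace $I_v$ by the convex hull of $I_v\cup\{z_\ell\}$ for each $v\in Z_\ell$. Let $\rho_v$ be the final length of $I_v$. We use three observations.

First, the final intervals of adjacent nodes intersect, because every edge lies in some $Z_\ell$. Hence $|f_u-f_v|\le\rho_u+\rho_v$ on edges, and every admissible $Q$ satisfies
\begin{equation}
\Dir_Q(f)\le2\sum_v\rho_v^2 .
\label{eq:dual}
\end{equation}

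Second, suppose that $u,v\in Z_\ell$ have disjoint intervals just before stage $\ell$. Then no earlier clique contains both. Since $c$ fits the system and the core sizes are nonincreasing,
\begin{equation}
c_{uv}\ge1/|Y_\ell|.
\label{eq:fresh}
\end{equation}

Third, let $U_\ell$ be the set of nodes of $Z_\ell$ whose intervals lie in $(-\infty,z_\ell)$ just before stage $\ell$. At that time, at least $|U_\ell|$ nodes of $Z_\ell$ have intervals in $[z_\ell,\infty)$. Otherwise, decreasing $z_\ell$ slightly would reduce the sum of distances.

Define
\[
\eta=\frac1{2^{10}\Delta^2F},\qquad r_\ell^2=\frac2{|Y_\ell|}\sum_{x\in Y_\ell}\rho_x^2,\qquad Y'_\ell=\{x\in Y_\ell:\rho_x\le r_\ell\}.
\]
Markov's inequality gives $|Y'_\ell|\ge|Y_\ell|/2$. The final interval of each node of $Y'_\ell$ lies in $[z_\ell-r_\ell,z_\ell+r_\ell]$.

Let $\rho_v^+$ be the distance from $f_v$ to the right end of its final interval. Fix $v$ with $w=\rho_v^+>0$, and translate the line so that $f_v=0$. Put $\lambda=w/(8\Delta)$. Call stage $\ell$ \emph{late} if $v\in U_\ell$ and $z_\ell>w/2$. The values $z_\ell$ at late stages increase, and the last one equals $w$. We distinguish three cases.

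\emph{Case 1: some late stage has $|U_\ell|\ge\eta|Y_\ell|$.} The third observation gives at least $\eta|Y_\ell|$ nodes $u$ with $f_u>w/2$ to which Eq.~\eqref{eq:fresh} applies. Hence $w^2\le4y_v/\eta$.

\emph{Case 2: Case 1 fails, and some late stage has $r_\ell>\lambda$.} Then $w^2\le64\Delta^2r_\ell^2$, and we charge $v$ to this stage. Stage $\ell$ is charged by fewer than $\eta|Y_\ell|$ nodes, because they all lie in $U_\ell$.

\emph{Case 3: Case 1 fails, and every late stage has $r_\ell\le\lambda$.} We claim that some late stage moves the right end of $I_v$ by more than $\lambda$. Suppose not. Then for each $j=0,\dots,\Delta$ there is a late stage $\ell_j$ with
\[
w/2+3j\lambda<z_{\ell_j}\le w/2+(3j+1)\lambda .
\]
Choose $x_j\in Y'_{\ell_j}$. The points $z_{\ell_j}$ are more than $2\lambda$ apart, so the final intervals of the $x_j$ are pairwise disjoint. Thus $x_0,\dots,x_\Delta$ are distinct and pairwise nonadjacent. They all lie in $N[v]$, which is a union of at most $\Delta$ cliques. This contradiction proves the claim.

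At a late stage $\ell$ given by the claim, each $x\in Y'_\ell$ has an interval disjoint from the current $I_v$, and $f_x\ge w/2-\lambda\ge w/4$. Equation~\eqref{eq:fresh} gives $w^2\le32y_v\le4y_v/\eta$.

Summing over $v$ and using the multiplicity bound, we obtain
\[
\sum_v(\rho_v^+)^2\le\frac4\eta\sum_vy_v+64\Delta^2\eta\sum_\ell|Y_\ell|\,r_\ell^2
\le\frac8\eta\Dir_c(f)+\frac18\sum_v\rho_v^2 .
\]
By reflection, the same bound holds for $\rho_v^-=\rho_v-\rho_v^+$. Since $\rho_v^2\le2(\rho_v^+)^2+2(\rho_v^-)^2$, it follows that $\sum_v\rho_v^2\le(64/\eta)\Dir_c(f)$. Equation~\eqref{eq:dual} completes the proof. \qed

\section{Proof of Lemma \ref{lem:sun}}\label{app:c}

Pad each $\Gamma(x)$ with elements private to $x$, obtaining distinct sets $\Gamma'(x)$ of size $\Delta+1$. Their pairwise intersections have sizes $A_{xy}$. A \emph{sunflower} is a family whose pairwise intersections all equal one set, called its kernel.

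We bound the number of selected nodes by the Erd\H os--Rado argument \cite{erdos1960}. By the skipping rule, their padded sets contain no sunflower with $p$ members. We claim that a set $S$ of $j\le\omega+1$ elements is contained in at most $((\Delta+1)p)^{\omega+1-j}$ of them. For $j=\omega+1$, this holds because $A_{xy}\le\omega$. For $j\le\omega$, take a maximal subfamily of the sets containing $S$ that are pairwise disjoint outside $S$. It has fewer than $p$ members. Its at most $(\Delta+1)p$ elements outside $S$ meet every selected set containing $S$. The claim follows by downward induction on $j$, and $j=0$ gives the bound $L$.

Deza's theorem \cite{deza1974} states that a family of at least $k^2-k+2$ sets of size $k$, whose pairwise intersections all have the same size, is a sunflower. Suppose that a scan at $u$ skips $v$. Taking $k=\Delta+1$, we see that the padded sets of $v$ and of $p-1$ earlier nodes form a sunflower. The set $\Gamma(u)$ meets all $p>\Delta$ of them, so it meets their kernel. Some hyperedge containing $u$ and $v$ therefore contains a neighbor of $u$ with smaller rank than $v$.

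Let $\alpha_{uv}(t)$ be the probability that a scan at $u$ selects $v$, given that $v$ has rank $t$. The hyperedges containing $u$ and $v$ contain at most $\omega(s-2)$ other nodes, so $\alpha_{uv}(t)\ge(1-t)^{\omega(s-2)}$. Hence
\[
P'_{uv}=\frac1{2L}\int_0^1\alpha_{uv}(t)\,\alpha_{vu}(t)\,dt\ge\frac1{2L(2\omega(s-2)+1)}\ge\frac1{4\omega Ls}.
\]
The integral is symmetric in $u$ and $v$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:d}

As in Ref.~\cite{chierichetti2018}, we hide many nodes behind a few special ones. Here, those nodes are easy to find in $H$ but not in $G$. Let $k=\Delta/2\ge3$ and $g=\lfloor1/(1600\varepsilon^2)\rfloor\ge225$.

Start with a hyperedge $Z$ of $g\tau k$ nodes. Divide it into $g$ groups, each consisting of $\tau$ blocks of $k$ nodes, and choose one \emph{hub} in each group. Each block without a hub is a hyperedge. In a block with a hub, the other $k-1$ nodes form a hyperedge, and each of them also forms a hyperedge of size two with the hub. Finally, each hub belongs to $k$ pendant hyperedges, each consisting of the hub and $\tau$ new nodes, which we call leaves. The feature is $0$ on $Z$, and equals a bit $\xi_j$ on all leaves attached to group $j$.

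We have $n=2g\tau k$ and $\mu=\sum_j\xi_j/(2g)$. Hubs have degree $\Delta$, other nodes of $Z$ have degree at most $3$, and leaves have degree $1$. Thus $D\le3n$. Two nodes of $Z$ have count $2$ if they are in the same block and count $1$ otherwise, wherever the hubs are. All other counts are at most $1$.

To bound the gap, let $\phi$ have mean zero on $Z$, and write $\Dir=\Dir_h(\phi)$. The hyperedge $Z$ gives $\sum_{x\in Z}\phi_x^2\le\Dir$. For each hub $u$, sum the inequality $\phi_u^2\le2\phi_x^2+2(\phi_u-\phi_x)^2$ over the other nodes $x$ of its block. This gives $(k-1)\sum_{\rm hubs}\phi_u^2\le2\Dir$, and so $k\sum_{\rm hubs}\phi_u^2\le3\Dir$. A leaf $x$ and its hub $u$ have $h_{ux}=1/\tau$, so
\[
\sum_{\rm leaves}\phi_x^2\le2\tau\Dir+2\tau k\sum_{\rm hubs}\phi_u^2\le8\tau\Dir .
\]
Therefore $\sum_xd_x\phi_x^2\le(3+6+8\tau)\Dir\le17\tau\Dir$, which gives $\gamma\ge1/(17\tau)$.

(a) The error of the HO-RW estimator is the ratio of the sample averages of $(f_v-\mu)/d_v$ and $1/d_v$. These averages have means $0$ and $n/D\ge1/3$, respectively. Over $r$ stationary steps, each has variance at most $2/(\gamma r)$. By Chebyshev's inequality, $r=O(\tau/\varepsilon^2)$ suffices.

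(b) Choose the hubs and the bits independently and uniformly. Reveal to the crawler the hub, the leaves, and the bit of the seed's group. The other groups remain independent and uniform. A query to a node of $Z$ other than a hub reveals nothing about the random choices except that this node is not a hub. A leaf of another group cannot be queried before its hub.

Suppose that the budget is $r<n/50$. Each of the first $\lceil\tau k/2\rceil$ distinct queries in a group finds its hub with conditional probability at most $2/(\tau k)$. At most $2r/(\tau k)$ groups receive more queries than this. The expected number of additional hubs found is thus at most $4r/(\tau k)<0.16g$. By Markov's inequality, more than $g/2$ are found with probability at most $0.32$.

Otherwise, at least $g/3$ bits remain independent and uniform given all the answers. The estimate is accurate only if their sum lies in a specified interval of length $4\varepsilon g$. A sum of $j$ fair bits takes any given value with probability at most $1/\sqrt j$. The estimate is therefore accurate with conditional probability at most $(4\varepsilon g+1)\sqrt{3/g}<0.3$. The overall success probability is less than $0.62<2/3$. \qed

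\end{document}
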